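\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\proba}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\providecommand{\keywords}[1]{\textbf{\textit{Keywords --}} #1}

\title{The best constant in the Berry-Esseen inequality \\ for one-sample empirical relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For $n$ iid observations of a positive probability vector on $k$ categories, Garcin and Perot bound the error in the chi-squared approximation of the rescaled empirical relative entropy by $42(k-1)^{1/4}+16$ times a Lyapunov ratio, up to a displacement of the argument. We prove that the displacement can be dropped and the factor replaced by $\sqrt{2/\pi}$, for every $n$, $k$, and probability vector. No smaller constant is valid for $k=2$. We also prove that, as $k\to\infty$, the best constant for $k$ categories is equivalent to $c_\star/\sqrt k$, where $c_\star$ is given by a one-dimensional extremal problem for the Poisson law. The proofs rest on a unimodality property of the binomial law, which strengthens the Zubkov-Serov inequalities.
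\end{abstract}

\keywords{Berry-Esseen bounds, Kullback-Leibler divergence, optimal constants, signed likelihood root, Zubkov-Serov inequalities}

\section{Introduction}

A goodness-of-fit test based on relative entropy is almost always calibrated with a chi-squared quantile. Its true level then differs from the nominal one, and a Berry-Esseen inequality is the standard way of certifying that the difference is small. Whether such a certificate is of any use for a given sample depends on its numerical constant as much as on its rate.

Garcin and Perot~\cite{GP} recently gave an explicit inequality of order $n^{-1/2}$ for $n$ iid observations falling in $k$ categories of positive probability. They replace relative entropy by its quadratic part, to which they apply Rai\v{c}'s theorem~\cite{Raic}, and they absorb the Taylor remainder by moving the argument of the chi-squared cdf. Their error term is the Lyapunov ratio of the sample multiplied by $42(k-1)^{1/4}+16$. As they point out, with four equally likely categories it exceeds 1 until $n$ reaches about $1.37\times10^5$.

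We determine how far this constant can be lowered. The smallest constant valid for all $k$ is $\sqrt{2/\pi}\approx0.798$, and no displacement of the argument is needed. A fair coin shows that one cannot do better, even with the displacement. The optimal dependence on $k$ is a decay like $k^{-1/2}$, and we identify the leading coefficient. In that regime the extremal example is no longer a fair coin, but a distribution with one rare category.

The examples are simple, and most of the work consists in proving that nothing is worse. For this we take signed square roots of relative entropy, which turn the statistic into an exact squared Euclidean norm. With two categories, we list the atoms of the signed root alternately with the Gaussian masses of the gaps between them, and we show that this list is always unimodal. The largest error over all intervals is then the largest term of the list.

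Section~\ref{sec:stat} sets the notation. The constant $\sqrt{2/\pi}$ is obtained in Section~\ref{sec:best}, first for two categories and then in general. Section~\ref{sec:largek} treats large values of $k$, and Section~\ref{sec:conclusion} lists what remains open.

\section{The statistic: empirical relative entropy and its signed roots}\label{sec:stat}

Let $k\geq2$ and let $\mathbf p=(p_1,\dots,p_k)$ be a probability vector with positive entries. We label the categories so that $p_1\leq\dots\leq p_k$. Let $N_1,\dots,N_k$ be the counts in an iid sample of size $n\geq1$ drawn from $\mathbf p$, and let $\widehat{\mathbf p}_n$ be the vector of frequencies. With $0\log0=0$, the statistic is
$$T_n=2nD_{\mathrm{KL}}(\widehat{\mathbf p}_n\Vert\mathbf p)=2\sum_{i=1}^kN_i\log\frac{N_i}{np_i}.$$
Writing $F_d$ for the cdf of $\chi^2_d$, we define the approximation error and the Lyapunov ratio by
$$\Delta_n(\mathbf p)=\sup_x\left|\proba(T_n\leq x)-F_{k-1}(x)\right|,\qquad L_n(\mathbf p)=\sum_{i=1}^k\frac{(1-p_i)^{3/2}}{(np_i)^{1/2}}.$$
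Jensen's inequality, applied to $\sum_ip_i(1/p_i-1)^{3/2}$, gives
\begin{equation}\label{eq:Lmin}
L_n(\mathbf p)\geq(k-1)^{3/2}n^{-1/2},
\end{equation}
with equality for the uniform distribution. The object of this paper is the best constant
$$C_k=\sup_{n,\mathbf p}\frac{\Delta_n(\mathbf p)}{L_n(\mathbf p)},$$
where $\mathbf p$ ranges over the positive probability vectors with $k$ entries.

For $p\in(0,1)$, $q=1-p$, and $t\in[0,n]$, put
$$h(t)=t\log\frac t{np}+(n-t)\log\frac{n-t}{nq},\qquad r_{n,p}(t)=\sgn(t-np)\sqrt{2h(t)}.$$
The signed root $r_{n,p}$ is continuous and increasing. We set $r_{0,p}(0)=0$.

Now let $P_i=p_i+\dots+p_k$, $M_i=N_i+\dots+N_k$, and $w_i=p_i/P_i$. Given $N_1,\dots,N_{i-1}$, the count $N_i$ is binomial with parameters $M_i$ and $w_i$. We define $R_i=r_{M_i,w_i}(N_i)$ and $\mathbf R=(R_1,\dots,R_{k-1})$. The chain rule for relative entropy gives
\begin{equation}\label{eq:chain}
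T_n=R_1^2+\dots+R_{k-1}^2.
\end{equation}
Such decompositions of a likelihood ratio are classical~\cite{BG}. Throughout, $Z$ is a standard Gaussian variable, with cdf $\Phi$ and density $\varphi$, and $\mathbf Z$ is a standard Gaussian vector of $\mathbb R^{k-1}$.

\section{The optimal Berry-Esseen bound}\label{sec:best}

We first compare one signed root with $Z$, over all intervals. Formula~\eqref{eq:chain} then lets us add categories one at a time, without increasing the constant.

\subsection{Two categories}

Exact Berry-Esseen constants are known in few situations. For standardized sums, Hipp and Mattner~\cite{HM} treated the symmetric binomial law, and Schulz~\cite{Schulz} found the best constant over all binomial laws, along with a bound for intervals. Dinev and Mattner~\cite{DM} showed that $\sqrt{2/\pi}$ is the asymptotic constant, as $n\to\infty$, for interval probabilities of iid sums. These results concern a linear statistic and do not give a finite-sample bound for $T_n$.

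Let $X$ be binomial with parameters $n$ and $p$, and write $r=r_{n,p}$ and $R=r(X)$. The closest earlier result on $R$ is the pair of inequalities
\begin{equation}\label{eq:ZS}
\proba(X<j)\leq\Phi(r(j))\leq\proba(X\leq j),\qquad 0\leq j\leq n,
\end{equation}
proved by Zubkov and Serov~\cite{ZS}, following Alfers and Dinges~\cite{AD}. Harremo\"es and Tusn\'ady~\cite{HT} put forward the same intersection property as an explanation for the accuracy of the chi-squared approximation of relative entropy.

With the conventions $r(-1)=-\infty$ and $r(n+1)=+\infty$, we define the \emph{atoms} and the \emph{gaps}
$$b_j=\proba(X=j)\quad(0\leq j\leq n),\qquad g_j=\Phi(r(j+1))-\Phi(r(j))\quad(-1\leq j\leq n).$$
Inequalities~\eqref{eq:ZS} bound the error at each end of an interval by one gap, hence the total error by $2\max_jg_j$. For large $npq$, this is twice the true value, which Theorem~\ref{thm:binary} gives exactly.

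\begin{thm}\label{thm:binary}
For every $n\geq1$ and $p\in(0,1)$, the sequence
\begin{equation}\label{eq:seq}
g_{-1},\ b_0,\ g_0,\ b_1,\ \dots,\ g_{n-1},\ b_n,\ g_n
\end{equation}
is unimodal, that is, first non-decreasing and then non-increasing. Moreover, the supremum being taken over all intervals $I\subset\mathbb R$,
\begin{equation}\label{eq:kuiper}
\boxed{\sup_I\left|\proba(R\in I)-\proba(Z\in I)\right|=\max\Big(\max_jb_j,\max_jg_j\Big)\leq\sqrt{\frac2\pi}\,\frac{p^2+q^2}{\sqrt{npq}}}.
\end{equation}
\end{thm}

Section~\ref{sec:proof} contains the proof. The last fraction in~\eqref{eq:kuiper} is the Lyapunov ratio $L_n$ of the vector $(p,q)$.

The proof does not use~\eqref{eq:ZS}, which is in fact a consequence of unimodality. With $b_{n+1}=0$, we have
$$\proba(X\leq j)-\Phi(r(j))=\sum_{i=0}^j(b_i-g_{i-1})=\sum_{i=j}^n(g_i-b_{i+1}).$$
If the sequence~\eqref{eq:seq} peaks at or after $b_j$, the first sum has non-negative terms. Otherwise the second one has. This is the right-hand inequality in~\eqref{eq:ZS}, and exchanging $p$ and $q$ gives the other one.

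\subsection{Proof of Theorem~\ref{thm:binary}}\label{sec:proof}

We show that neither a gap nor an atom can be an interior local minimum of~\eqref{eq:seq}. In both cases, a monotonicity in $p$ reduces the question to a single value of $p$. One integral estimate, Lemma~\ref{lem:integral}, is left to Appendix~\ref{app:lemma}.

\begin{proof}
Let $\mu=np$, $\sigma^2=npq$, $\rho=1-2p$, and $\eta(y)=(1+y)\log(1+y)-y$. The reflection $(p,t)\mapsto(q,n-t)$ reverses the sequence~\eqref{eq:seq}. For $0<t<n$, put
$$\theta=\log\frac pq,\qquad\theta_t=\log\frac t{n-t},\qquad\ell(t)=\theta_t-\theta,\qquad v(t)=\frac{t(n-t)}n,$$
so that $h'=\ell$ and $h''=1/v$. The function $V(s)=ne^s/(1+e^s)^2$ satisfies $V(\theta)=\sigma^2$, $V(\theta_t)=v(t)$, and
\begin{equation}\label{eq:V}
(\log V)'(\theta_t)=1-\frac{2t}n\in(-1,1),\qquad-\frac12\leq(\log V)''<0.
\end{equation}
Since $dt=V(\theta_t)\,d\theta_t$, integrating $h'=\ell$ from $\mu$ to $t$ gives
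$$h(t)=\frac{\ell(t)^2}2\,\bar v(t),\qquad\text{where}\quad\bar v(t)=\int_0^12u\,V(u\theta_t+(1-u)\theta)\,du.$$
Therefore $r'=\ell/r=\bar v^{-1/2}$ and, for $0\leq j\leq n-1$,
$$g_j=\int_j^{j+1}\gamma(t)\,dt,\qquad\text{where}\quad\gamma=\frac{e^{-h}}{\sqrt{2\pi\bar v}}.$$

By~\eqref{eq:V}, the quantity $V(u\theta_t+(1-u)\theta)$ lies between $ve^{-(1-u)|\ell|}$ and $ve^{(1-u)|\ell|}\leq v(u+(1-u)e^{|\ell|})$, and it is at least $v^u\sigma^{2(1-u)}$. We integrate these bounds against the density $2u$, whose mean is $2/3$, using Jensen's inequality for the last one. We also differentiate $\bar v$ in $\theta$, for fixed $t$. This yields
\begin{equation}\label{eq:vbar}
h\geq v\,(|\ell|-1),\qquad v^{2/3}\sigma^{2/3}\leq\bar v\leq v\,\frac{2+e^{|\ell|}}3,\qquad|\partial_\theta\log\bar v|\leq1.
\end{equation}
Finally, write $j!=\sqrt{2\pi j}\,(j/e)^je^{\varepsilon_j}$ for $j\geq1$. Robbins~\cite{Robbins} shows that
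\begin{equation}\label{eq:robbins}
\frac1{12j+1}<\varepsilon_j<\frac1{12j},\qquad0<\varepsilon_j-\varepsilon_{j+1}<\frac1{12j}-\frac1{12(j+1)}.
\end{equation}

\medskip\noindent\emph{Step 1: $g_j>\min(b_j,b_{j+1})$ for $0\leq j\leq n-1$.}

By Jensen's inequality, $\log g_j\geq J(\theta)$, where $J(\theta)=\int_j^{j+1}\log\gamma(t)\,dt$. Since $\partial_\theta h(t)=\mu-t$, the last bound in~\eqref{eq:vbar} gives
$$\partial_\theta\log b_j=j-\mu\leq J'(\theta)\leq j+1-\mu=\partial_\theta\log b_{j+1}.$$
So $J-\log b_j$ is non-decreasing in $\theta$ and $J-\log b_{j+1}$ is non-increasing. It is thus enough to prove $J>\log b_j$ at the parameter for which $b_j=b_{j+1}$. With $a=j+1$ and $c=n-j$, this parameter is $p=a/(n+1)$, $q=c/(n+1)$.

Write $t=a-x$ and $n-t=c-x'$, where $x\in(0,1)$ and $x'=1-x$. We have $e^{-\ell}\leq a/t$ and $e^\ell\leq c/(n-t)$, and both bounds exceed 1. Hence, by~\eqref{eq:vbar},
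$$\bar v(t)\leq v(t)\,\frac{2+a/t}3\,\frac{2+c/(n-t)}3=\frac{ac}n\left(1-\frac{2x}{3a}\right)\left(1-\frac{2x'}{3c}\right).$$
The definition of $h$ and the identity $b_j=n!\,a^ac^c/((n+1)^na!\,c!)$ give
\begin{align*}
h(t)&=a\eta(-x/a)+c\eta(-x'/c)-1+n\log(1+1/n),\\
\log b_j&=-\tfrac12\log(2\pi ac/n)+1-n\log(1+1/n)+\varepsilon_n-\varepsilon_a-\varepsilon_c.
\end{align*}
Consequently $J-\log b_j\geq W(a)+W(c)-\varepsilon_n$, where
\begin{align*}
W(a)&=\varepsilon_a-\int_0^1\left[a\eta\left(-\frac xa\right)+\frac12\log\left(1-\frac{2x}{3a}\right)\right]dx\\
&=\varepsilon_a-\sum_{i\geq1}\frac{a^{-i}}{i(i+1)(i+2)}+\sum_{i\geq1}\frac{(2/3)^ia^{-i}}{2i(i+1)}.
\end{align*}
The first series equals $1/4$ at $a=1$, so it is at most $1/(6a)+1/(12a^2)$. Keeping three terms of the second one, we get
$$W(a)>\frac1{12a+1}-\frac5{108a^2}+\frac1{81a^3}>\frac1{24a}.$$
For the last inequality, the middle expression exceeds $0.0429$ when $a=1$, and it exceeds $(2/25-5/216)/a$ when $a\geq2$. Since $1/a+1/c\geq4/(n+1)\geq2/n$, we obtain $W(a)+W(c)>1/(12n)>\varepsilon_n$, as required.

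\medskip\noindent\emph{Step 2: $b_j>\min(g_{j-1},g_j)$ for $0\leq j\leq n$.}

Since $b_0=e^{-r(0)^2/2}$, the Gaussian tail bound gives $g_{-1}\leq b_0/2$. Similarly, $g_n\leq b_n/2$. Now fix $1\leq j\leq n-1$ and put
$$a=j,\quad c=n-j,\quad v=v(j),\quad\ell=\ell(j),\quad\ell^\star=\frac1{3c}-\frac1{3a}.$$
Note that $1/v=1/a+1/c\leq2$. We prove the more precise statement
\begin{equation}\label{eq:cross}
g_j<b_j\ \text{ if }\ell\geq\ell^\star,\qquad g_{j-1}<b_j\ \text{ if }\ell\leq\ell^\star.
\end{equation}
The reflection changes the signs of $\ell$ and $\ell^\star$, so only the first half needs a proof. Let $\tau=1-2j/n$. By~\eqref{eq:robbins},
\begin{equation}\label{eq:atom}
b_j=\frac{e^{-h(j)-\varepsilon}}{\sqrt{2\pi v}},\qquad0<\varepsilon=\varepsilon_a+\varepsilon_c-\varepsilon_n<\frac1{12}\left(\frac1v-\frac1n\right)=\frac{3+\tau^2}{48v}\leq\frac16.
\end{equation}

If $\ell\geq2$, then $r(j)\geq\sqrt{2v}$ by~\eqref{eq:vbar}, and $g_j\leq\varphi(r(j))/r(j)\leq b_je^\varepsilon/\sqrt2<b_j$.

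Assume now $\ell^\star\leq\ell\leq2$. For $x\in[0,1)$,
$$h(j+x)=h(j)+\ell x+a\eta(x/a)+c\eta(-x/c),\qquad v(j+x)=v\,(1+x/a)(1-x/c).$$
The lower bound on $\bar v$ in~\eqref{eq:vbar} then gives
$$\frac{g_j}{b_j}\leq\Gamma(\ell):=e^\varepsilon\left(\frac v{V(\theta_j-\ell)}\right)^{1/6}\int_0^1e^{-(\ell-\ell^\star)x}f_a(x)f_c(-x)\,dx,$$
where
\begin{equation}\label{eq:f}
f_a(x)=\left(1+\frac xa\right)^{-1/3}\exp\left(\frac x{3a}-a\eta\left(\frac xa\right)\right).
\end{equation}
By~\eqref{eq:V}, $(\log\Gamma)'\leq1/6-\bar x$, where $\bar x$ is the mean of the probability density on $[0,1]$ that is proportional to the integrand. By Lemma~\ref{lem:integral}, the logarithmic derivative of this density is at least $-7/3-2\log2>-4$. Its ratio to $e^{-4x}$ is thus increasing, and $\bar x$ is at least the mean of the density proportional to $e^{-4x}$ on $[0,1]$. That mean is $1/4-1/(e^4-1)>1/6$. Hence $\Gamma$ decreases on $[\ell^\star,2]$.

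It remains to bound $\Gamma(\ell^\star)$. Since $\ell^\star=-\tau/(3v)$, Taylor's formula and~\eqref{eq:V} give
$$\log\frac{V(\theta_j-\ell^\star)}v\geq\frac{\tau^2}{3v}-\frac{\tau^2}{36v^2}\geq\frac{5\tau^2}{18v}.$$
As $5/108>1/48$, formula~\eqref{eq:atom} shows that the factor in front of the integral is at most $e^{1/(16v)}$. By Lemma~\ref{lem:integral}, the integral is less than $e^{-1/(16v)}$. So $\Gamma(\ell^\star)<1$, which proves~\eqref{eq:cross}.

\medskip\noindent\emph{Step 3: unimodality and the equality in~\eqref{eq:kuiper}.}

Call $s_0,\dots,s_{2n+2}$ the terms of~\eqref{eq:seq}. By Steps 1 and 2, each term other than the two extreme ones is strictly larger than one of its neighbours. So $s_i\geq s_{i+1}$ forces $s_{i+1}>s_{i+2}$, and the sequence is unimodal.

If an interval $I$ contains no point $r(j)$, the error on $I$ is at most one gap. If the points it contains are $r(i),\dots,r(j)$, then
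$$-(g_{i-1}-b_i+g_i-\dots-b_j+g_j)\leq\proba(R\in I)-\proba(Z\in I)\leq b_i-g_i+b_{i+1}-\dots+b_j.$$
Both sides involve an alternating sum of consecutive terms that begins and ends with a plus sign. Let $s_m$ be a largest term of such a sum. We set aside $s_m$ if it carries a plus sign, and $s_{m+1}$ otherwise. By unimodality, the remaining terms group into consecutive pairs whose signed sums are non-positive. The alternating sum is therefore at most $\max_is_i$. This value is attained by a single point $r(j)$ or by an open interval $(r(j),r(j+1))$.

\medskip\noindent\emph{Step 4: the inequality in~\eqref{eq:kuiper}.}

We must show that every term of~\eqref{eq:seq} is at most $B=(1+\rho^2)/(\sigma\sqrt{2\pi})$.

We begin with the inner terms $b_1,g_1,\dots,g_{n-2},b_{n-1}$, for $n\geq2$. By reflection, we may assume $p\leq1/2$. We claim that
$$\psi(t):=h(t)+\frac12\log\frac{v(t)}{\sigma^2}\geq-\frac{\rho^2}2\qquad\text{for }1\leq t\leq n-1.$$
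If $\mu\leq1$, this is clear because $v(t)\geq\sigma^2$. Otherwise $\mu\in[1,n-1]$ and $\sigma^2\geq1/2$. On $[1,n-1]$, the function $h+\log v$ has second derivative $t^{-1}-t^{-2}+(n-t)^{-1}-(n-t)^{-2}\geq0$, so it lies above its tangent at $\mu$. This gives $2\psi(t)\geq h(t)+\rho(t-\mu)/\sigma^2$. The right-hand side is non-negative for $t\geq\mu$. For $t<\mu$ we have $h(t)\geq(t-\mu)^2/(2\sigma^2)$, because $v\leq\sigma^2$ on $[0,\mu]$, and the right-hand side is at least $-\rho^2/(2\sigma^2)\geq-\rho^2$. The claim follows.

By~\eqref{eq:atom} and~\eqref{eq:vbar},
$$\sigma\sqrt{2\pi}\,b_j\leq e^{-\psi(j)},\qquad\sigma\sqrt{2\pi}\,\gamma(t)\leq e^{-h(t)/3-2\psi(t)/3}.$$
On $[1,n-1]$, both bounds are at most $e^{\rho^2/2}\leq1+\rho^2$, so the inner terms are at most $B$.

By reflection, it remains to treat $g_{-1}$, $b_0$, and $g_0$, now for every $p\in(0,1)$. We know that $g_{-1}<b_0$. Since $q=(1+\rho)/2$,
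$$2\pi\sigma^2b_0^2\leq2\pi q\mu e^{-2\mu}\leq\frac{\pi q}e\leq0.6(1+\rho)\leq1+2\rho^2,$$
so $b_0\leq B$. For $g_0$, we use P\'olya's inequality $(2\Phi(z)-1)^2\leq1-e^{-2z^2/\pi}$, valid for all real $z$~\cite{Polya}. It gives
\begin{equation}\label{eq:polya}
\frac12-\Phi(r(0))\leq\frac12\sqrt{1-q^{4n/\pi}}.
\end{equation}
There are three cases.

If $n=1$, we add to~\eqref{eq:polya} its reflection. By concavity of $y\mapsto\sqrt{1-y^{4/\pi}}$, we get $g_0^2\leq1-2^{-4/\pi}<0.59<2/\pi\leq B^2$.

If $n\geq2$ and $\mu\leq1$, Bernoulli's inequality gives $1-q^{4n/\pi}\leq(2n/\pi)(1-q^2)$. Since $q(1+q)=(3+4\rho+\rho^2)/4\leq1+2\rho^2$, it follows that
$$\frac12-\Phi(r(0))\leq\frac{\mu\sqrt{q(1+q)}}{\sigma\sqrt{2\pi}}\leq\mu B.$$
Moreover $v\geq\sigma^2$ on $[\mu,1]$, so $0\leq r(1)\leq(1-\mu)/\sigma$ and $\Phi(r(1))-1/2\leq(1-\mu)B$. The two bounds add up to $g_0\leq B$.

If $n\geq2$ and $\mu>1$, then $g_0<1/2$. Since $b_1\leq B$, we may assume $g_0>b_1$. With $y=1/(n-1)$, statement~\eqref{eq:cross} for $j=1$ then implies
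$$\frac pq<ye^{(1-y)/3}\leq\frac{3y}{2+y}=\frac3{2n-1}.$$
Thus $\mu<(2+\rho)/2$, and
$$\frac\pi2\sigma^2<\frac\pi8(2+\rho)(1+\rho)\leq0.99+2.2\rho^2\leq(1+\rho^2)^2.$$
The middle inequality holds because the difference is a convex quadratic in $\rho$ with negative discriminant, and the last one is $(\rho^2-0.1)^2\geq0$. So $B>1/2>g_0$.
\end{proof}

\subsection{Any number of categories}

For fixed $\mathbf p$ and $k\geq3$, it is known that $\Delta_n(\mathbf p)$ decays faster than $n^{-1/2}$, with unspecified constants that depend on $\mathbf p$~\cite{UZ,AZU}. Explicit bounds are scarcer. Those of Gaunt~\cite{Gaunt} are of order $n^{-1/10}$ for $k=2$ and $n^{-1/6}$ otherwise. That of Garcin and Perot~\cite[Theorem 1]{GP} reads, for $x>0$,
\begin{equation}\label{eq:GP}
F_{k-1}(\kappa^{\mathrm{down}}(x))-C\,L_n(\mathbf p)\leq\proba(T_n\leq x)\leq F_{k-1}(\kappa^{\mathrm{up}}(x))+C\,L_n(\mathbf p),
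\end{equation}
with $C=42(k-1)^{1/4}+16$. The displaced arguments satisfy $\kappa^{\mathrm{down}}(x)\leq x\leq\kappa^{\mathrm{up}}(x)$ and, for fixed $n$ and $\mathbf p$, they tend to 0 with $x$. Zhilova~\cite{Zhilova} has since removed the fourth root of the dimension from the Berry-Esseen inequality over convex sets. Her result concerns sums of independent vectors, so it bears on the quadratic part of $T_n$ and not on the displacement. The next theorem removes the displacement and gives the smallest constant that is valid for all $k$.

\begin{thm}\label{thm:main}
Let $k\geq2$, $n\geq1$, and let $\mathbf p$ have positive entries. For every convex Borel set $K\subset\mathbb R^{k-1}$,
\begin{equation}\label{eq:convex}
|\proba(\mathbf R\in K)-\proba(\mathbf Z\in K)|\leq\sqrt{2/\pi}\,L_n(\mathbf p).
\end{equation}
In particular,
\begin{equation}\label{eq:main}
\boxed{\sup_x\left|\proba\left(2nD_{\mathrm{KL}}(\widehat{\mathbf p}_n\Vert\mathbf p)\leq x\right)-F_{k-1}(x)\right|\leq\sqrt{\frac2\pi}\,\sum_{i=1}^k\frac{(1-p_i)^{3/2}}{(np_i)^{1/2}}}.
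\end{equation}
For $\mathbf p=(1/2,1/2)$ and $n$ even, the left-hand side equals $2^{-n}\binom n{n/2}$. Consequently,
$$\sup_{k\geq2}C_k=C_2=\sqrt{2/\pi}.$$
\end{thm}

The proof is given in Appendix~\ref{app:main}.

The lower bound applies to~\eqref{eq:GP} as well. For a fair coin and $n$ even, letting $x\to0$ in~\eqref{eq:GP} gives $C\geq\sqrt n\,2^{-n}\binom n{n/2}$, and this tends to $\sqrt{2/\pi}$. Keeping the displacement would therefore not allow a smaller constant valid for all $k$.

The constant of~\eqref{eq:GP} is at least 58, so the sample size at which the error term reaches a given value is divided by more than $5{,}000$. For the uniform distribution, the right-hand side of~\eqref{eq:main} is below 1 for all $n\geq1$ when $k=2$, and for all $n\geq18$ when $k=4$. For a fair coin the bound is nearly attained from the first observation on: at $n=1$, the error is $F_1(2\log2)\approx0.761$ and the bound is $0.798$.

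\section{The best constant for many categories}\label{sec:largek}

An inequality that is uniform over convex sets cannot have a constant tending to 0 as $k$ grows. Indeed, take $p_1=1/(2n)$ and the other probabilities equal, and let $n\to\infty$. Then $L_n(\mathbf p)\to\sqrt2$ and $\proba(N_1=0)\to e^{-1/2}$. On the event $N_1=0$, both $\mathbf R$ and the standardized count vector lie in a hyperplane, which has Gaussian measure zero. The constant is thus at least $(2e)^{-1/2}\approx0.43$ for every $k$.

The statistic $T_n$ does better, because each term of~\eqref{eq:chain} is smoothed by the others. To first order, only the bias of each term matters. For a Poisson variable $Y_\lambda$ of mean $\lambda$, let
$$m(\lambda)=2\,\E\left[Y_\lambda\log\frac{Y_\lambda}\lambda\right].$$

\begin{thm}\label{thm:largek}
We have
$$\boxed{\lim_{k\to\infty}\sqrt k\,C_k=c_\star:=\frac1{2\sqrt\pi}\,\sup_{\lambda>0}\sqrt\lambda\,|m(\lambda)-1|},$$
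and $0<c_\star<\infty$.
\end{thm}

The proof is given in Appendix~\ref{app:largek}.

The lower bound comes from one category with expected count $\lambda$, all the others being well filled. For $\lambda=1.8$ one finds $m(\lambda)\approx1.148$, which gives $c_\star>0.055$. Evaluations at other values of $\lambda$ suggest that $c_\star\approx0.056$, but we neither prove nor use this.

\section{Conclusion}\label{sec:conclusion}

In the one-sample Berry-Esseen inequality of Garcin and Perot, the factor $42(k-1)^{1/4}+16$ can be replaced by $\sqrt{2/\pi}$, with no displacement of the argument, and by no smaller absolute constant. If the constant of the undisplaced inequality may depend on $k$, its best value is equivalent to $c_\star/\sqrt k$. We have not determined $C_k$ for any individual $k\geq3$. The best constant in the two-sample bound of~\cite[Proposition 1]{GP} also remains open, since our argument relies on the exact decomposition~\eqref{eq:chain}.

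\begin{thebibliography}{99}

\bibitem{AD} D.~Alfers and H.~Dinges. A normal approximation for beta and gamma tail probabilities. \emph{Z. Wahrsch. Verw. Gebiete}, 65:399--420, 1984.

\bibitem{AZU} Zh.~A. Assylbekov, V.~N. Zubov, and V.~V. Ulyanov. On approximating some statistics of goodness-of-fit tests in the case of three-dimensional discrete data. \emph{Siberian Math. J.}, 52, 2011.

\bibitem{BG} P.~J. Bickel and J.~K. Ghosh. A decomposition for the likelihood ratio statistic and the Bartlett correction -- a Bayesian argument. \emph{Ann. Statist.}, 18:1070--1090, 1990.

\bibitem{DM} T.~Dinev and L.~Mattner. The asymptotic Berry-Esseen constant for intervals. \emph{Theory Probab. Appl.}, 57(2), 2013.

\bibitem{GP} M.~Garcin and L.~Perot. Asymptotic and finite-sample distributions of one- and two-sample empirical relative entropy. arXiv:2512.16411, 2025.

\bibitem{Gaunt} R.~E. Gaunt. Bounds for the chi-square approximation of the power divergence family of statistics. \emph{J. Appl. Probab.}, 59, 2022. arXiv:2107.00535.

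\bibitem{HT} P.~Harremo\"es and G.~Tusn\'ady. Information divergence is more $\chi^2$-distributed than the $\chi^2$-statistics. In \emph{Proc. IEEE Int. Symp. Inform. Theory}, 2012. arXiv:1202.1125.

\bibitem{HM} C.~Hipp and L.~Mattner. On the normal approximation to symmetric binomial distributions. \emph{Theory Probab. Appl.}, 52(3), 2008.

\bibitem{Polya} G.~P\'olya. Remarks on computing the probability integral in one and two dimensions. In \emph{Proc. Berkeley Symp. Math. Statist. Probab.}, pages 63--78, 1949.

\bibitem{Raic} M.~Rai\v{c}. A multivariate Berry-Esseen theorem with explicit constants. \emph{Bernoulli}, 25(4A):2824--2853, 2019.

\bibitem{Robbins} H.~Robbins. A remark on Stirling's formula. \emph{Amer. Math. Monthly}, 62:26--29, 1955.

\bibitem{Schulz} J.~Schulz. \emph{The optimal Berry-Esseen constant in the binomial case}. PhD thesis, Universit\"at Trier, 2016.

\bibitem{UZ} V.~V. Ulyanov and V.~N. Zubov. Refinement on the convergence of one family of goodness-of-fit statistics to chi-squared distribution. \emph{Hiroshima Math. J.}, 39:133--151, 2009.

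\bibitem{Zhilova} M.~Zhilova. Sharp and explicit Berry-Esseen inequalities over convex sets. arXiv:2611.13106, 2026.

\bibitem{ZS} A.~M. Zubkov and A.~A. Serov. A complete proof of universal inequalities for the distribution function of the binomial law. \emph{Theory Probab. Appl.}, 57(3):539--544, 2013.

\end{thebibliography}

\appendix

\section{An integral estimate for the proof of Theorem~\ref{thm:binary}}\label{app:lemma}

\begin{lem}\label{lem:integral}
Let $a,c\geq1$ be integers and let $f(x)=f_a(x)f_c(-x)$, with the notation of~\eqref{eq:f}. Then $(\log f)'\geq-2\log2$ on $[0,1)$, and
$$\int_0^1f(x)\,dx<\exp\left(-\frac1{16a}-\frac1{16c}\right).$$
\end{lem}

\begin{proof}
The logarithmic derivatives of the two factors of $f$ are
$$-\log\left(1+\frac xa\right)+\frac x{3a(a+x)}\qquad\text{and}\qquad\log\left(1-\frac xc\right)+\frac x{3c(c-x)}.$$
The first is at least $-\log2$, and so is the second when $c\geq2$. When $c=1$, the second is smallest at $x=2/3$, where it equals $2/3-\log3>-\log2$. This proves the first assertion.

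The function $\log f_a$ and its derivative vanish at 0. When $a+x\geq1$,
$$(\log f_a)''(x)=-\frac1{a+x}+\frac1{3(a+x)^2}\leq-\frac2{3a(1+|x|)}.$$
We integrate twice and use $\eta(y)\geq y^2/(2+2y/3)\geq3y^2/8$ for $0\leq y\leq1$. This gives
\begin{equation}\label{eq:gauss}
f_a(x)\leq e^{-x^2/(4a)}\qquad\text{if }|x|\leq1\text{ and }a+x\geq1.
\end{equation}
If $c\geq2$, this applies to both factors. With $s=1/a+1/c\leq2$, Jensen's inequality yields
$$\int_0^1f\leq\int_0^1e^{-sx^2/4}\,dx\leq\left(\int_0^1e^{-x^2/2}\,dx\right)^{s/2}<0.86^{s/2}<e^{-s/16}.$$

Let now $c=1$. With $y=1-x$, we have $f_1(-x)=y^{-1/3}G(y)$, where $G(y)=y^{-y}e^{-4(1-y)/3}$. The function $G$ is increasing on $(0,1]$. It is also concave, because $G''/G=(1/3-\log y)^2-1/y$ and $0<\sqrt y\,(1/3-\log y)\leq2e^{-5/6}<1$.

We cut $[0,1]$ at $1/8$ and $64/125$. For the measure $y^{-1/3}dy$, the three pieces have masses $0.375$, $0.585$, and $0.54$, and their barycentres are at most $0.05$, $0.305$, and $0.748$. Jensen's inequality on each piece gives
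\begin{align*}
\int_0^1f_1(-x)\,dx&\leq0.375\,G(0.05)+0.585\,G(0.305)+0.54\,G(0.748)\\
&\leq0.375\times0.328+0.585\times0.569+0.54\times0.889<0.936.
\end{align*}
In the other direction,
$$\log f_1(-x)=\sum_{i\geq2}\frac{i-4}{3i(i-1)}\,x^i\geq-\frac{x^2}3-\frac{x^3}{18},$$
so that $\int_0^1x^2f_1(-x)\,dx\geq1/3-1/15-1/108>0.257$. By~\eqref{eq:gauss}, the convexity of the exponential, and $1-e^{-1/4}>0.22$, we have $f_a(x)\leq1-0.22\,x^2/a$ on $[0,1]$. Since $e^{-1/16}>0.9394$, we conclude that
$$\int_0^1f<0.936-\frac{0.056}a<0.9394\left(1-\frac1{16a}\right)<\exp\left(-\frac1{16}-\frac1{16a}\right).$$
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $\delta_n(\mathbf p)$ be the supremum over $K$ of the left-hand side of~\eqref{eq:convex}, and put $\delta_0(\mathbf p)=1$. We prove~\eqref{eq:convex} by induction on $k$. The case $k=2$ is Theorem~\ref{thm:binary}.

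Let $k\geq3$, $Q=p_1\leq1/3$, and $P=1-Q$. Let $\mathbf p'$ be the vector with entries $p_i'=p_i/P$, $i\geq2$. The variable $M=n-N_1$ is binomial with parameters $n$ and $P$. Given $N_1$, the vector $(R_2,\dots,R_{k-1})$ is the vector of signed roots of a sample of size $M$ from $\mathbf p'$, and the section of $K$ at $R_1$ is convex. Replacing this vector by an independent standard Gaussian vector thus changes the probability of $K$ by at most $\E\,\delta_M(\mathbf p')$. Given the Gaussian vector, the section of $K$ in the first coordinate is an interval. Hence
\begin{equation}\label{eq:rec}
\delta_n(\mathbf p)\leq\delta_n((Q,P))+\E\,\delta_M(\mathbf p').
\end{equation}
We put
$$\alpha=\frac{P^{3/2}}{\sqrt Q},\qquad\omega=\frac{Q^{3/2}}{\sqrt P},\qquad\beta=\frac{L_1(\mathbf p')}{\sqrt P}=\sum_{i\geq2}\frac{(1-p_i')^{3/2}}{\sqrt{p_i}}.$$
By Theorem~\ref{thm:binary}, the first term in~\eqref{eq:rec} is at most $\sqrt{2/(\pi n)}\,(\alpha+\omega)$.

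We next bound $L_1(\mathbf p)$ from below. For $i\geq2$ we have $1-p_i=(1-p_i')+Qp_i'$, so that, by convexity,
$$\frac{(1-p_i)^{3/2}}{\sqrt{p_i}}\geq\frac{(1-p_i')^{3/2}}{\sqrt{p_i}}+\frac{3Q}{2\sqrt P}\sqrt{p_i'(1-p_i')}.$$
There are at least two such indices, and each $p_i'$ lies in $[Q/P,1-Q/P]$. Thus $p_i'(1-p_i')\geq Q(1-Q^2/P^2)\geq3Q/4$, and
\begin{equation}\label{eq:gain}
L_1(\mathbf p)\geq\alpha+\beta+\frac{3\sqrt3}2\,\omega\geq\alpha+\beta+\frac52\,\omega.
\end{equation}

This margin pays for the randomness of $M$. Let $\nu=nP$ and
$$H(j)=\frac1\nu-\frac{j-\nu}{\nu^2}+\frac{2(j-\nu)^2}{\nu^2(j+1)}.$$
For $j\geq1$, replacing $2/(j+1)$ by $1/j$ turns $H(j)$ into $1/j$, so $H(j)\geq1/j$. Moreover $H(0)>\pi/2$, and $L_1(\mathbf p')\geq1$ by~\eqref{eq:Lmin}. The induction hypothesis therefore gives $\delta_j(\mathbf p')\leq\sqrt{2/\pi}\,L_1(\mathbf p')\sqrt{H(j)}$ for all $j\geq0$.

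Let $M'$ be binomial with parameters $n+1$ and $P$. From $\proba(M=j)/(j+1)=\proba(M'=j+1)/((n+1)P)$, we get
$$\E\,\frac{(M-\nu)^2}{M+1}\leq\frac{\E(M'-1-\nu)^2}{(n+1)P}=Q+\frac{Q^2}{(n+1)P}\leq\frac54\,Q.$$
So $\E H(M)\leq\nu^{-1}(1+5Q/(2\nu))$ and, by Jensen's inequality,
$$\E\,\delta_M(\mathbf p')\leq\sqrt{\frac2{\pi n}}\left(\beta+\frac{5Q\beta}{4nP}\right).$$
Inequality~\eqref{eq:convex} is trivial unless $n>(2/\pi)L_1(\mathbf p)^2$. In that case $n>8\alpha\beta/\pi$ by~\eqref{eq:gain}, and
$$\frac{5Q\beta}{4nP}<\frac{5\pi Q}{32P\alpha}=\frac{5\pi}{32P^2}\,\omega\leq\frac{45\pi}{128}\,\omega<\frac32\,\omega.$$
The right-hand side of~\eqref{eq:rec} is then at most $\sqrt{2/(\pi n)}\,(\alpha+\beta+5\omega/2)$, and~\eqref{eq:gain} completes the induction.

Taking for $K$ a centred ball and using~\eqref{eq:chain}, we obtain~\eqref{eq:main}.

Finally, let $\mathbf p=(1/2,1/2)$ and let $n$ be even. The sequence~\eqref{eq:seq} is symmetric and unimodal, so its largest term is $b_{n/2}=2^{-n}\binom n{n/2}$. Theorem~\ref{thm:binary} gives $\Delta_n(\mathbf p)\leq b_{n/2}$, with equality at $x=0$. Since $L_n(\mathbf p)=n^{-1/2}$ and $\sqrt n\,b_{n/2}\to\sqrt{2/\pi}$, we have $C_2=\sqrt{2/\pi}$.
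\end{proof}

\section{Proof of Theorem~\ref{thm:largek}}\label{app:largek}

We first collect three estimates for a single signed root $R=r_{n,p}(X)$. We keep the notation of Section~\ref{sec:proof}, and we put $D(x)=\proba(R^2\leq x)-F_1(x)$ and $m_{n,p}=\E R^2$. In this appendix, the constants implied by $\mathcal O$ are absolute.

\begin{lem}\label{lem:moments}
For all $n\geq1$ and $p\in(0,1)$,
$$\int_0^\infty x|D(x)|\,dx=\mathcal O(\sigma^{-1}),\qquad m_{n,p}-1=\mathcal O(\min(1,\sigma^{-2})).$$
Moreover $0<c_\star<\infty$, and
\begin{equation}\label{eq:poisson}
\limsup_{p\to0}\ \sup_{n\geq1}\ \sigma|m_{n,p}-1|\leq2\sqrt\pi\,c_\star.
\end{equation}
\end{lem}

\begin{proof}
Chernoff's bound gives $\proba(R^2>x)\leq2e^{-x/2}$, hence $|D(x)|\leq2e^{-x/2}$. This settles the first two estimates when $\sigma\leq10$, as well as the part $x>\sigma^2/16$ of the integral.

Let $\sigma>10$. Since $|v'|\leq1$, both $v(t)$ and its average $\bar v(t)$ lie in $[\sigma^2/2,3\sigma^2/2]$ when $|t-\mu|\leq\sigma^2/2$. In this range, $\sqrt{2/3}\leq\sigma r'(t)\leq\sqrt2$. Every $z$ with $|z|\leq\sigma/4$ therefore belongs to an interval $[r(j),r(j+1))$ of length at most $\sqrt2/\sigma$. By~\eqref{eq:ZS},
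$$|\proba(R\leq z)-\Phi(z)|\leq g_j\leq\frac{\sqrt2}\sigma\max_{|y-z|\leq1}\varphi(y),$$
which proves the first estimate.

For the second one, we write
$$R^2=2\mu\,\eta\left(\frac{X-\mu}\mu\right)+2(n-\mu)\,\eta\left(\frac{\mu-X}{n-\mu}\right)$$
and use $2\eta(y)=y^2-y^3/3+\mathcal O(y^4)$, which holds uniformly in $y\geq-1$. The quadratic terms have total mean 1. The third and fourth central moments of $X$ are $\mathcal O(\sigma^2)$ and $\mathcal O(\sigma^4)$, and $\min(\mu,n-\mu)\geq\sigma^2$. So the other terms contribute $\mathcal O(\sigma^{-2})$.

If $p\to0$ and $np\to\lambda\in(0,\infty)$, then $R^2$ converges in distribution to $2\lambda\eta(Y_\lambda/\lambda-1)$. The Chernoff bound gives uniform integrability, so $m_{n,p}\to m(\lambda)$. If instead $np$ tends to $0$ or to $\infty$, the second estimate gives $\sigma|m_{n,p}-1|\to0$. Passing to subsequences proves~\eqref{eq:poisson}. The second estimate also shows that $c_\star<\infty$, and $c_\star>0$ because $m(\lambda)\to0$ as $\lambda\to0$.
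\end{proof}

We now prove Theorem~\ref{thm:largek}.

\begin{proof}
Let $u_d$ be the density of $\chi^2_d$. Stirling's formula gives $\Vert u_d\Vert_\infty\sim(4\pi d)^{-1/2}$, and Fourier inversion gives $\Vert u_d'\Vert_\infty\leq1/(2\pi(d-4))$ for $d\geq5$. For a variable $\chi^2_d$ independent of $R$, with $\chi_0^2=0$, let
$$e_d(n,p)=\sup_x|\proba(R^2+\chi_d^2\leq x)-F_{d+1}(x)|.$$
For $d\geq5$, the difference inside the supremum is $\int_0^\infty D(y)u_d(x-y)\,dy$, and $\int_0^\infty D=1-m_{n,p}$. We apply Lemma~\ref{lem:moments} when $d\geq5$ and Theorem~\ref{thm:binary} when $d\leq4$:
\begin{equation}\label{eq:smooth}
e_d(n,p)=\Vert u_d\Vert_\infty\,|m_{n,p}-1|+\mathcal O\left(\frac1{(d+1)\sigma}\right),
\end{equation}
where the first term is omitted if $d\leq4$.

\medskip\noindent\emph{Lower bound.} Fix $k\geq7$ and $\lambda>0$. Take $p_1=\lambda/n$ and the other probabilities equal, and let $n\to\infty$. Then $L_n(\mathbf p)\to\lambda^{-1/2}$. By Theorem~\ref{thm:main}, the conditional law of $T_n-R_1^2$ given $N_1$ tends in probability to $\chi^2_{k-2}$, in Kolmogorov distance. Thus $\Delta_n(\mathbf p)=e_{k-2}(n,\lambda/n)+o(1)$, and~\eqref{eq:smooth} gives
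$$C_k\geq\Vert u_{k-2}\Vert_\infty\sqrt\lambda\,|m(\lambda)-1|-\mathcal O(1/k).$$
Taking the supremum over $\lambda$, we obtain $\liminf_k\sqrt k\,C_k\geq c_\star$.

\medskip\noindent\emph{Upper bound.} Write $L=L_n(\mathbf p)$. Since $\Delta_n(\mathbf p)\leq1$, we only need to consider the pairs $(n,\mathbf p)$ for which $L\leq\sqrt k/c_\star$. We fix $\epsilon\in(0,1/2)$ and let $k\to\infty$. All the estimates below are uniform over these pairs.

We replace $R_{k-1}^2,R_{k-2}^2,\dots,R_1^2$, in this order, by independent $\chi_1^2$ variables, as in Lindeberg's method. Conditioning on $N_1,\dots,N_{i-1}$ when $R_i^2$ is replaced, we get
\begin{equation}\label{eq:telescope}
\Delta_n(\mathbf p)\leq\sum_{i=1}^{k-1}\E\,e_{k-1-i}(M_i,w_i).
\end{equation}

For $i<k$, put $y_i=(np_i)^{-1/2}$. This sequence is non-increasing, and $p_i\leq w_i\leq1/(k-i+1)\leq1/2$. Hence
\begin{equation}\label{eq:y}
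\sum_{i<k}y_i\leq3L,\qquad y_i\leq\frac{3L}i\leq\frac{3\sqrt k}{c_\star i}.
\end{equation}
Chebyshev's sum inequality then gives
\begin{equation}\label{eq:cheb}
\sum_{i<k}\frac{y_i}{k-i}=\mathcal O\left(\frac{L\log k}k\right),\qquad\sum_{i<k}\frac{y_i}{\sqrt{k-i}}=\mathcal O\left(\frac L{\sqrt k}\right).
\end{equation}

The variable $M_i$ is binomial with mean $nP_i\geq2n/k$, which is at least $2c_\star^2(k-1)^3/k^2$ by~\eqref{eq:Lmin}. So, for large $k$,
$$\proba(M_i<(1-\epsilon)nP_i)\leq e^{-\epsilon^2nP_i/2}\leq\frac1{k\sqrt{nP_i}}\leq\frac{y_i}k.$$
These events contribute at most $3L/k$ to~\eqref{eq:telescope}. Outside the $i$-th of them, $\sigma_i^2=M_iw_i(1-w_i)$ satisfies
$$\frac1{\sigma_i}\leq\frac{y_i}{\sqrt{(1-\epsilon)(1-w_i)}}\leq2y_i,$$
and we apply~\eqref{eq:smooth}. By~\eqref{eq:cheb}, its remainders add up to $\mathcal O(L\log k/k)$.

For $i>\epsilon k$, Lemma~\ref{lem:moments} bounds the first term of~\eqref{eq:smooth} by $\mathcal O(y_i^2/\sqrt{k-i})$. By~\eqref{eq:y} and~\eqref{eq:cheb}, these terms add up to $\mathcal O(L/(\epsilon k))$.

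For $i\leq\epsilon k$, both $p_i$ and $w_i$ tend to 0 uniformly. By~\eqref{eq:poisson}, the first term of~\eqref{eq:smooth} is at most
$$\frac{1+o(1)}{\sqrt{4\pi(1-\epsilon)k}}\cdot\frac{2\sqrt\pi\,c_\star\,y_i}{\sqrt{1-\epsilon}}=(1+o(1))\,\frac{c_\star\,y_i}{(1-\epsilon)\sqrt k},$$
and $\sum_{i\leq\epsilon k}y_i\leq(1+o(1))L$.

Altogether, $\limsup_k\sqrt k\,C_k\leq c_\star/(1-\epsilon)$. Letting $\epsilon\to0$ ends the proof.
\end{proof}

\end{document}
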